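# Log-Precision Spiking Transformers Compute Exactly NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking transformer runs the same layers for $T$ timesteps, but what these timesteps add to its power has been unclear. We give an exact answer. With constant depth, logarithmic precision and polynomially many timesteps, spiking transformers decide **exactly the languages in nonuniform $\mathsf{NC}^1$** (Theorem 12). This holds for every fixed rational leak in $(0,1)$ and for both subtractive and hard reset. With polylogarithmically many timesteps they decide exactly $\mathsf{TC}^0$, as they do with one. For the lower bound, a single Leaky Integrate-and-Fire (LIF) neuron evaluates a Boolean formula with one spike per leaf (Theorem 5). For the upper bound, the spike train of a LIF neuron, resets included, is computed exactly in logarithmic Boolean depth (Theorem 11). The main tool is a new circuit for composing $T$ orientation-preserving maps of a $w$-point cycle, of depth $O(\log T+w)$ (Theorem 9). Consequently, timesteps can always be exchanged for polynomial width at constant depth if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.

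## I. Introduction

Spiking transformers replace real activations by binary spike trains, and reach high accuracy with as few as four timesteps [2]. Conventional log-precision transformers lie in $\mathsf{TC}^0$, the class of constant-depth majority circuits [3]. A spiking transformer has a further resource. Each neuron carries a potential from one timestep to the next, and the reset makes this recurrence nonlinear.

Guo, Wu and Yiu [1] ask how many timesteps a spiking transformer needs and why so few succeed. They state that spiking attention with polynomially many spikes lies in $\mathsf{TC}^0$. Their argument unrolls the neuron, which gives constant depth when $T$ is constant. For growing $T$ it leaves a wide range open. Timesteps might add nothing, or they might act like a chain of thought and simulate arbitrary circuits [4].

We show that the answer is $\mathsf{NC}^1$, the class of polynomial-size Boolean formulas. There are four contributions.

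**(C1) Formula Evaluation.** Every formula is evaluated by a constant-depth spiking transformer with static input and no feedback connections (Theorem 5). Width $O(\log^3 n)$ and one attention layer already solve an $\mathsf{NC}^1$-complete problem (Corollary 6).

**(C2) Exact Parallel Simulation of Reset.** The first $T$ steps of a LIF neuron with $p$-bit currents and threshold can be computed in Boolean depth $O(\log T+p)$ (Theorems 9 and 11).

**(C3) Exact Characterization.** These bounds match (Theorem 12). For the time-averaged attention of [1], they also match at every intermediate scale (Table I).

**(C4) Timestep Elimination.** We bound the extra depth needed to reduce any spiking transformer to one timestep (Theorem 14). The factor is constant if $T$ is polylogarithmic or the membrane resolution is constant.

**Table I.** Languages decided at constant depth and polynomial width.

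| Timesteps | Membrane resolution (bits) | Exact class |
|---|---|---|
| $(\log n)^{O(1)}$ | $O(\log n)$ | $\mathsf{TC}^0$ |
| $n^{O(1)}$ | $O(1)$ | $\mathsf{TC}^0$ |
| $\sigma^{O(1)}$, time-averaged attention | $O(\log\sigma)$ | $\mathsf{TC}^0$ with formula gates of size $\sigma^{O(1)}$ |
| $n^{O(1)}$ | $O(\log n)$ | $\mathsf{NC}^1$ |

## II. Related Work

**SNN Expressivity.** Maass simulated Turing machines with recurrent spiking networks that store data in the phases of oscillators [5]. Our evaluator also stores its state in a spike time, but it is one neuron without feedback synapses. Recent work counts the input regions of discrete-time LIF networks [6] and bounds the capacity of spike-driven attention [7]. We know of no earlier exact complexity class for spiking transformers.

**Parallel Spiking Neurons.** Parallel evaluation has been obtained by removing the reset [8], by restarting a scan after each spike [9], and by an exact scan of piecewise-affine maps for hard reset [10]. The last is closest to (C2). Such a scan has logarithmically many rounds, each of which composes functions. Our bound is logarithmic at the level of single Boolean gates and covers both resets. The link between driven integrate-and-fire neurons and circle maps is classical [11].

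**Planar and Cylindrical Programs.** Constant-width planar and monotone branching programs are closely tied to $\mathsf{AC}^0$ [12], [13], and Lemma 2 is a version of their simulation of formulas. Constant-width cylindrical programs lie in $\mathsf{ACC}^0$ [14]. We need width $w=\Theta(\log n)$, where a balanced product tree gives only depth $O(\log n\log\log n)$. Theorem 9 removes the extra factor. Its induction on rank is in the spirit of factorization forests [15], and the underlying monoid is studied in [16].

## III. Preliminaries

### A. Notation

Write $[m]=\{0,\dots,m-1\}$. All circuit and network families are nonuniform. Depth refers to fan-in two unless majority gates are mentioned. Formulas have binary AND and OR gates and literals at the leaves.

For a function $\sigma(n)$ with $2\le\sigma\le n^{O(1)}$, let $\mathsf{TC}^0[\sigma]$ be the class decided by constant-depth, polynomial-size circuits whose gates are negations, majorities, and arbitrary formulas with $\sigma^{O(1)}$ leaves.

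We use three standard facts.

1. Iterated addition, multiplication, division, comparison, sorting and table lookup are in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ [17].
2. A formula with $\ell$ leaves has an equivalent formula of depth $O(\log \ell)$ [18]. Hence $\mathsf{TC}^0[n]=\mathsf{NC}^1$.
3. Let $X,Y\subseteq\{0,1\}^N$ be disjoint. Suppose that Alice, holding $x\in X$, and Bob, holding $y\in Y$, can always agree on an index with $x_i\ne y_i$ by exchanging $c$ bits deterministically. Then a formula of depth at most $c$ separates $X$ from $Y$ [19].

### B. Spiking Neuron Model

Fix a rational leak $\beta\in(0,1)$. All constants may depend on it. Potentials, currents and the threshold $\theta\ge 1/(1-\beta)$ are integers. This is fixed-point arithmetic with threshold one and resolution $1/\theta$. Starting from $u_0=s_0=0$, the neuron emits $s_t=\mathbf 1[u_t\ge\theta]$, where

$$u_t=\lfloor\beta u_{t-1}\rfloor+I_t-\theta s_{t-1}\qquad\text{(subtractive reset)},\tag{1}$$

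$$u_t=(1-s_{t-1})\lfloor\beta u_{t-1}\rfloor+I_t\qquad\text{(hard reset)}.\tag{2}$$

Every result holds for either rule. Rule (1) is the neuron of [1] with the leak rounded down. For the value $\beta=1/2$ used there, rounding changes no spike: since $\lfloor v/2\rfloor=\lfloor\lfloor v\rfloor/2\rfloor$, the integer $u_t$ is always the floor of the unrounded potential.

### C. Spiking Self-Attention

The input is $x\in\{0,1\}^n$. In the first layer, token $i$ receives the constant current $x_i\mathbf e+\mathbf p_i\in\mathbb Z^d$, where $\mathbf p_i$ is a position embedding. Let $\mathrm{SN}$ apply the neuron to each coordinate. Later layers have two forms, with integer weights and biases shared across tokens and timesteps.

A *dense layer* maps spikes $\mathbf S_t$ to $\mathrm{SN}(\mathbf S_t\mathbf W+\mathbf b)$. An *attention layer* computes $\mathbf S^Q,\mathbf S^K,\mathbf S^V$ by dense layers and outputs $\mathrm{SN}(\lfloor\mathbf M_t\mathbf W^O\rfloor+\mathbf b)$, where

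$$\mathbf M_t=\mathbf S^Q_t(\mathbf S^K_t)^\top\mathbf S^V_t\qquad\text{or}\qquad \mathbf M_t=\Big(\frac1T\sum_\tau\mathbf S^Q_\tau(\mathbf S^K_\tau)^\top\Big)\Big(\frac1T\sum_\tau\mathbf S^V_\tau\Big).$$

We call these *stepwise* attention [2] and *time-averaged* attention [1]. The network accepts according to a linear threshold of the last layer's spike counts, summed over tokens.

**Definition 1 (Log-Precision Family).** A family of spiking transformers is *log-precision* if its number of layers is constant, and $d$, $T$, $\theta$ and the absolute values of all parameters are at most $n^{O(1)}$.

A neuron with constant current at least $2\theta$ fires at every step, and one with constant current at most $0$ never fires. We call such a neuron a *static bit*. A dense layer can copy static bits, negate them, and take their majorities.

### D. Cyclic Maps

**Definition 2 (Cyclic Map).** A map $f$ between finite ordered sets is *cyclic*, or orientation-preserving, if its list of values becomes nondecreasing after a cyclic shift. Its *rank* is the size of its image.

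Nondecreasing maps are cyclic. Restrictions and compositions of cyclic maps are cyclic. The rank of a composition is at most the rank of any consecutive subproduct. Circuits receive maps as tables of values.

A cyclic map of $[R]$ has a *lift*: a nondecreasing $h:\mathbb Z\to\mathbb Z$ that agrees with it modulo $R$ and satisfies $h(x+R)=h(x)+R$. To obtain one, extend the sorted cyclic shift periodically. The increments $h(x+1)-h(x)$ over a period sum to $R$, and the number of nonzero increments is the rank.

If the rank is at least $R-D$, then at most $D$ increments per period vanish, and the others exceed one by at most $D$ in total. So at most $2D$ increments per period differ from one, and

$$|h(y)-h(x)-(y-x)|\le D\qquad\text{for all }x,y\in\mathbb Z.\tag{3}$$

For a nonempty ordered set $S$ with $|S|\le R$, let $\pi_S:S\to[R]$ give the position of an element. Let $\iota_S:[R]\to S$ send $i$ to the element in position $\min(i,|S|-1)$. Both maps are nondecreasing, and $\iota_S\pi_S$ is the identity.

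## IV. Formula Evaluation by Spiking Transformers

We design the circuits for an *ideal neuron*, which has threshold one, real currents and no rounding. Its *free potential* is $y_t=\beta y_{t-1}+I_t$, with $y_0=0$. Resets only lower the potential, so $u_t\le y_t$, with equality up to and including the first spike. A run has *margin* $\eta$ if $|u_t-1|\ge\eta$ at all times.

**Lemma 1 (Rounding).** *Suppose an ideal run with currents $I_t$ has margin $\eta$. An integer neuron whose currents are within $E$ of $\theta I_t$ emits the same spikes, provided that $\theta\eta>(E+1)/(1-\beta)$.*

*Proof.* Let $e_t$ be the distance between the integer potential and $\theta$ times the ideal potential. While the spikes agree, $e_t\le\beta e_{t-1}+E+1$. Hence $e_t<\theta\eta$, and the next spikes agree too. ∎

**Lemma 2 (Formulas as Monotone Maps; cf. [12], [13]).** *Let $\Phi$ be a formula with $\ell$ leaves and depth $r$, and put $m=r+3$. There are nondecreasing maps $\varphi_1,\dots,\varphi_\ell$ of $[m]$, with $\varphi_j$ depending only on the value of leaf $j$, such that $\varphi_\ell\cdots\varphi_1(1)=0$ if and only if $\Phi$ is true.*

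*Proof.* For $b-a\ge r+2$, we build a sequence of maps that fixes every state outside the open interval $(a,b)$. It sends $(a,b)$ to $a$ if $\Phi$ is true and to $b$ otherwise. Each map collapses an open interval to a point of its closure and fixes the other states, so it is nondecreasing.

A leaf needs one map. For an OR gate, collapse $(a,b)$ to $a+1$ and run the first subformula on $(a,b-1)$. Collapse $(a,b)$ to $a+1$ again and run the second subformula on $(a,b-1)$. Finally, collapse $(a,b)$ to $b$. An AND gate is the mirror image.

Take $a=0$ and $b=m-1$, and compose the input-independent maps into neighboring leaf maps. ∎

**Lemma 3 (One-Neuron Evaluator).** *Let $\varphi_1,\dots,\varphi_\ell$ be nondecreasing maps of $[m]$. There are currents under which an ideal neuron emits exactly*

$$\ell+1+\mathbf 1[\varphi_\ell\cdots\varphi_1(1)=0]$$

*spikes, all within $O(m\ell)$ steps, with margin $\beta^{O(m)}$. The currents are $I_t=y_t-\beta y_{t-1}$, where $y_t\in[0,2]$ depends on at most one $\varphi_j$.*

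*Proof.* **Stage 1 (Testing the age of a spike).** We may prescribe $y_t\in[0,2]$ freely. Suppose the last spike before $t$ occurred at time $t-a$. The deficit $y_t-u_t$ equals $\sum_{\tau<t}\beta^{t-1-\tau}s_\tau$ under subtractive reset. Under hard reset it equals $\beta^ay_{t-a}$, where $y_{t-a}\in[1,2]$. In both cases,

$$\beta^a\le y_t-u_t\le\Gamma\beta^a,\qquad \Gamma=\frac1{\beta(1-\beta)}.$$

Fix an integer $g$ with $\Gamma\beta^g\le1/2$. If $y_t=1+\beta^k$, the neuron fires when $a\ge k+g$ and is silent when $a\le k-g$. The margin is at least $\beta^k/2$ in both cases. If $y_t=0$, the neuron is silent with margin one.

**Stage 2 (Rounds).** For $v\in[m]$, slot $v$ of round $j$ is the time $1+2g(2mj+v)$. Set $y_t=0$ except as follows. At slot $1$ of round $0$, set $y_t=2$, which causes the first spike. At slot $v$ of round $j\in\{1,\dots,\ell\}$, let $v^*=\max\{x:\varphi_j(x)\le v\}$. If $v^*$ exists, set

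$$y_t=1+\beta^k,\qquad k=2g(2m+v-v^*)-g.$$

Suppose the last spike was at slot $x$ of round $j-1$. Then $a=2g(2m+v-x)$, so the neuron fires exactly when $x\le v^*$. By monotonicity, this means $\varphi_j(x)\le v$. If the last spike was in round $j$ itself, then $a\le2g(m-1)\le k-g$ and the neuron is silent. Thus round $j$ contains exactly one spike, at slot $\varphi_j(x)$.

**Stage 3 (Readout).** In round $\ell+1$, use only slot $0$, with $v^*=0$. The neuron fires there exactly when the final state is $0$. Throughout, $0\le k\le6gm$, which gives the margin. ∎

The evaluator needs time-dependent currents, while the input and weights are constant in time. The next lemma supplies a clock of polynomial length from neurons of logarithmic period.

**Lemma 4 (Feedforward Clock).** *There is a constant $C$ such that, for $T\ge2$ and $\theta\ge T^C$, four dense layers with weights $O(\theta)$ produce the following. For each $t_0\le T$, there is a neuron that fires at $t_0$ and at no other time up to $T$. Any copy of this neuron can be silenced by a static bit.*

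*Proof.* Currents are given in units of $\theta$.

**Stage 1 (Start pulse).** Give a neuron a fixed current strictly between $1/(1+\beta)$ and $1$. For large $\theta$, it is silent at time $1$ and fires at time $2$. Its potential is never below $-1$, and while it is silent the potential approaches a level above one. So its later spikes are at most a constant $G$ apart.

Give a second neuron bias $1$ and weight $-\lceil\beta^{-G}/(1-\beta)\rceil$ from the first. It fires at time $1$. Afterwards its free potential is at most $0$, so it never fires again.

**Stage 2 (Oscillators).** Let $L=\max(L_0,\lceil\log_2T\rceil)$, with $L_0$ a large constant. For $L<P\le2L$ and $1\le\rho\le P$, we build a neuron that fires exactly when $t\equiv\rho\pmod P$.

Put $\kappa=1$ for subtractive reset and $\kappa=0$ for hard reset, and let $c=\beta^{P-\kappa-1/2}$. Use the bias $(1+c)(1-\beta)$. Choose the weight of the start pulse so that $u_1=1+c-\beta^{P+1-\rho-\kappa}$.

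Let $a$ be the time since the last spike, counting a virtual spike at time $\rho-P$. As long as consecutive spikes have been $P$ apart,

$$u_t=1+c-\vartheta\beta^{a-\kappa},\qquad 1\le\vartheta\le\max\Big\{1+c,\frac1{1-\beta^P}\Big\}\le\beta^{-1/4}.$$

Indeed, $\vartheta$ starts at one, a subtractive reset replaces it by $1+\beta^P\vartheta$, and a hard reset replaces it by $1+c$. The neuron is therefore silent for $a<P$ and fires at $a=P$, with margin $\Omega(\beta^{2L})$.

**Stage 3 (Coincidence).** For each of the $L$ periods, take the oscillator that fires at $t_0$. Connect these to one neuron, with weight $W=1/(L-(1-\beta)/2)$ each. The least common multiple of the periods is

$$\operatorname{lcm}(1,\dots,2L)\ge\binom{2L}{L}\ge T.$$

So at every other time up to $T$, at least one of these oscillators is silent. The free potential is then at most

$$W\,\frac{L-1+\beta}{1-\beta^L}=1-\Omega(1/L).$$

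At $t_0$ it is at least $WL=1+\Omega(1/L)$. The neuron thus fires exactly at $t_0$.

The free potentials in Stages 2 and 3 are at most $2$. A static bit with weight $-2$ therefore silences any of these neurons. Finally, scale and round the weights, and apply Lemma 1 with $E=O(L)$. ∎

**Theorem 5 (Formula Evaluation).** *Let $\Phi$ be a formula in $x_1,\dots,x_n$ with $\ell$ leaves and depth $r\ge1$. With either form of attention, $\Phi$ is computed by a spiking transformer with $O(1)$ layers, $T=O(\ell r)$ timesteps, threshold $2^{O(r)}$ and width $O(nT)$.*

*Proof.* **Step 1 (Gathering the input).** Give channel $j$ of token $i$ the current $2\theta(x_i-\mathbf 1[j\ne i])$. It is a static bit of value $x_i\mathbf 1[j=i]$. Copy these channels as values. Use one query channel and one key channel that always fire. Every row of $\mathbf M_t$ is then $(x_1,\dots,x_n)$. With output weight $2\theta$, every token holds the whole input as static bits.

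**Step 2 (Timed pulses).** Copy these bits forward while applying Lemma 4. For each triple $(t,i,b)$ with $b\in\{0,1\}$, this gives a neuron that fires only at time $t$, and does so exactly when $x_i=b$.

**Step 3 (Evaluation).** Apply Lemma 3 to the maps of Lemma 2. Each current is a sum of two terms, and each term depends on at most one input bit. The current is therefore a fixed linear combination of the pulses from Step 2. Since $\ell\le2^r$, a threshold $2^{O(r)}$ satisfies Lemmas 1 and 4. The evaluator emits $\ell+1+\Phi(x)$ spikes, and the readout tests this count. ∎

**Corollary 6 (Narrow Networks).** *Let $\Phi$ have depth $O(\log n)$ and leaves $x_1,\dots,x_n$ in this order. Then $\Phi$ is computed by a log-precision spiking transformer with one stepwise attention layer, width $O(\log^3n)$ and $T=O(n\log n)$.*

*Proof.* Assign round $i$ of Lemma 3 to token $i$, and assign the two extra rounds to the end tokens. After scaling and rounding, the evaluator's current is $\sum_iJ_{i,t}(x_i)$. Each $J_{i,t}$ has $O(\log n)$ binary digits and vanishes unless $t=t_i+\delta$, where $t_i$ is fixed and $1\le\delta\le O(\log n)$. At most two tokens contribute at any time.

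Give each token one copy of all $O(\log^2n)$ oscillators for every offset $\delta$. Static bits from the position embedding silence the copies that do not fire at $t_i+\delta$.

For each offset, input value, sign and digit position, feed the copies with that offset to a coincidence neuron. Silence it unless $x_i$ has that value and the corresponding signed digit of $J_{i,t_i+\delta}$ is present. The position embedding stores these digits.

Use the coincidence neurons as values, with query and key always firing. Attention sums over tokens, and output weights $\pm2^j$ reassemble the current. The attention output neuron is the evaluator. ∎

The complete alternating AND/OR tree is of this form, and it is $\mathsf{NC}^1$-complete under projections.

## V. Logarithmic-Depth Products of Cyclic Maps

We first treat maps of a line, then cyclic maps that are close to rotations, and then all cyclic maps.

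**Lemma 7 (Monotone Products).** *The composition of $K$ nondecreasing maps of $[m]$ can be computed in depth $O(\log K+m)$.*

*Proof.* Fix a start state and a value $v$. It suffices to decide whether the final state is at least $v$, and we use Fact 3. Alice holds a positive instance with trajectory $a_0,\dots,a_K$. Bob holds a negative instance with trajectory $b_0,\dots,b_K$. Thus $a_0=b_0$ and $a_K>b_K$.

Call $t$ a *crossing* if $a_{t-1}\le b_{t-1}$ and $a_t>b_t$. At a crossing, monotonicity shows that Alice's $t$-th map sends $b_{t-1}$ to at least $a_t$. Bob's sends it to $b_t$. So $O(\log m)$ further bits locate a difference between their inputs. It remains to find a crossing.

**Step 1 (Invariant).** The players keep a common interval $[l,r]$ and common ceilings $c_t$ for $l<t<r$. They may edit their sequences, subject to three conditions:

- $a_l\le b_l$ and $a_r>b_r$;
- $a_t,b_t\le c_t$ for $l<t<r$;
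- every crossing in $(l,r]$ is a crossing of the original sequences.

Initially $[l,r]=[0,K]$ and $c_t=m-1$.

**Step 2 (One round).** Give each interior time $t$ the weight $2^{c_t}$, and let $Z$ be the total weight. If some time has weight at least $Z/8$, let $J$ consist of that time. Otherwise split the interior into three consecutive parts of weight at least $Z/4$ each, and let $J$ be the middle part. Write $J=[j_1,j_2]$. Two bits determine which of the following cases holds.

1. *Bob has $b_t=c_t$ for some $t\in J$.* He raises his sequence to the ceiling on $[j_1,t]$, and both set $l=j_1$. Now $a\le b$ on $[j_1,t]$. Every remaining crossing lies after $t$ and involves only unchanged values.
2. *Bob has no such time, but Alice has $a_t=c_t$ for some $t\in J$.* She raises her sequence to the ceiling on $[t,j_2]$, and both set $r=j_2$. Now $a>b$ on $[t,j_2]$. Every remaining crossing lies at or before $t$ and involves only unchanged values.
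3. *Neither has such a time.* They lower every ceiling in $J$ by one.

The time $t$ is never communicated.

**Step 3 (Progress).** Each case preserves the invariant and reduces $Z$ by at least $Z/16$. Initially $Z\le K2^m$, and $Z\ge1$ while an interior time remains. After $O(\log K+m)$ rounds we have $r=l+1$, and $r$ is a crossing. ∎

**Lemma 8 (Products Close to a Rotation).** *Let $D\ge0$ be an integer and let $R>4K^2D^2$. Given at most $K$ cyclic maps of $[R]$, a circuit of depth $O(\log(2RK)+D)$ returns their composition if its rank is at least $R-D$, and returns $\bot$ otherwise.*

*Proof.* Pad with identities and choose lifts $h_1,\dots,h_K$. Call the instance *regular* if the composition has rank at least $R-D$. In that case (3) holds for every factor and every prefix product.

**Step 1 (One exact trajectory).** For each $x\in[R]$, compute the prefix sums

$$p_t=x+\sum_{\tau\le t}h_\tau(0),\qquad x_t=x+\sum_{\tau\le t}\big(h_\tau(p_{\tau-1})-p_{\tau-1}\big).$$

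Test whether $x_t=h_t(x_{t-1})$ for all $t$. Keep the first $x$ that passes, and return $\bot$ if none does.

We claim that some $x$ passes in a regular instance. By (3), the true trajectory from $x$ stays within $KD$ of $p_t$. Each $h_t$ has at most $2D$ increments per period that differ from one. Each such increment falls in the window $[p_{t-1}-KD,\,p_{t-1}+KD]$ for at most $2KD$ residues $x$. This excludes at most $4K^2D^2<R$ starts in total.

For any other start, $h_t(z)-z$ is constant on the $t$-th window. The displacement at $p_{t-1}$ then equals the displacement of the true trajectory. Hence $(x_t)$ is the true trajectory.

**Step 2 (All trajectories).** Fix $y\in[R]$, and write its trajectory as $x_t+(y-x)+e_t$. Then $e_0=0$, and $e_t$ is obtained from $e_{t-1}$ by the nondecreasing map

$$e\longmapsto h_t(x_{t-1}+y-x+e)-x_t-(y-x).$$

Restrict and clip this map to $[-D-1,D+1]$, and make both endpoints absorbing. It remains nondecreasing. Lemma 7 computes the final state in depth $O(\log K+D+1)$.

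In a regular instance, (3) for the prefix products gives $|e_t|\le D$, so no endpoint is reached. Return $\bot$ if the final state is an endpoint for some $y$. Otherwise clipping had no effect, and we have the exact composition. Test its rank and return it or $\bot$.

All other operations have depth $O(\log(2RK))$ by Fact 1. ∎

**Theorem 9 (Cyclic Products).** *For $w\ge2$, the composition of $T$ cyclic maps of $[w]$ can be computed in depth $O(\log T+w)$. It can also be computed by majority circuits of size $(Tw)^{O(1)}$ and depth $O(w)$.*

*Proof.* The circuit works through lengths and ranks simultaneously.

**Step 1 (Two scales).** Let $K=\lceil w^{1/8}\rceil$ and $D_*=\lceil\log_2w\rceil$. Set $R_0=w$ and $R_{j+1}=R_j-D_j-1$, where $D_j=D_*$ if $R_j>4K^2D_*^2$ and $D_j=0$ otherwise. The sequence reaches $R_J=0$ with

$$J\le w/D_*+4K^2D_*^2=O(w/\log w).$$

Place the maps at the leaves of a complete $K$-ary tree, padding with identities. Its height is $H=O(1+\log T/\log w)$.

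A *run* is a sequence of consecutive children of one node. Identify an internal node with the run of all its children. For a run or leaf with product $F$, let $V_j=F$ if $\operatorname{rank}F>R_j$, and let $V_j=\bot$ otherwise. Thus $V_0$ is always $\bot$, and $V_J$ is always the product. For leaves, every $V_j$ is computed directly.

We show that $V_{j+1}$ of a run can be computed in depth $O(\log w)$ from two inputs: $V_{j+1}$ of the nodes in the run, and $V_j$ of its subruns.

**Step 2 (Shrinking the state space).** Write $R=R_j$ and $D=D_j$. If $V_j$ of the run is not $\bot$, return it. If $V_{j+1}$ of one of its nodes is $\bot$, return $\bot$. Otherwise the maps $g_1,\dots,g_k$ of its nodes are known, and their product $F$ has rank at most $R$.

Put $G_{a,t}=g_t\cdots g_a$, with empty products equal to the identity. The values $V_j$ tell us which subproducts have rank above $R$, and supply those subproducts.

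Let $t_0$ be least with $\operatorname{rank}G_{1,t_0}\le R$. For $t\ge t_0$, let $a(t)\le t$ be greatest with $\operatorname{rank}G_{a(t),t}\le R$. By these choices, each of

$$G_{1,t_0}=g_{t_0}G_{1,t_0-1},\qquad G_{a(t),t}=G_{a(t)+1,t}\,g_{a(t)}$$

is a composition of two known maps.

Let $S_t$ be the image of $G_{a(t),t}$, so that $|S_t|\le R$. Since $a(t+1)\ge a(t)$, we have $g_{t+1}(S_t)\subseteq S_{t+1}$. The image of $G_{1,t_0}$ lies in $S_{t_0}$. The maps $h_t=\pi_{S_t}g_t\,\iota_{S_{t-1}}$ are therefore well-defined cyclic maps of $[R]$, and

$$F=\iota_{S_k}\,(h_k\cdots h_{t_0+1})\,\pi_{S_{t_0}}G_{1,t_0}.$$

**Step 3 (Computing the product).** Apply Lemma 8 to the middle product. If it returns $\bot$, then $\operatorname{rank}F\le R-D-1=R_{j+1}$, and we return $\bot$. Otherwise compute $F$ and test its rank. Steps 2 and 3 act on $w^{O(1)}$ bits and have depth $O(\log w)$, by Fact 1 and Lemma 8.

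**Step 4 (Total depth).** Each dependency lowers either the tree level or the index $j$ by one, and raises neither. The total depth is thus

$$O\big((H+J)\log w\big)=O(\log T+w).$$

For the second claim, take $K=T$ and every $D_j=0$, so that $H=1$ and $J=w$. A cyclic bijection is a rotation. Step 3 then only checks that each $h_t$ is a bijection and adds the rotation amounts. Each of the $w$ stages is a constant-depth majority circuit of polynomial size. ∎

## VI. Exact Parallel Simulation of Reset

Let $F_I:\mathbb Z\to\mathbb Z$ be the map from $u_{t-1}$ to $u_t$ under the current $I$. Suppose all currents satisfy $|I|\le B$, where $B\ge\theta$. The set $\mathcal U$ of integers of absolute value at most $(2B+1)/(1-\beta)$ is then invariant.

**Lemma 10 (Collapse onto a Short Cycle).**

*(a) On a set of diameter at most $\theta$, the map $F_I$ is cyclic, and its image has diameter at most $\theta$.*

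*(b) There is $\Lambda=O(\log B)$ such that any $\Lambda$ steps map $\mathcal U$ to a set of diameter at most $\theta$ with $O(\log\theta)$ elements.*

*Proof.* Take $u>u'$ in a set of diameter $\Delta$, and put $e=F_I(u)-F_I(u')$. If both states fire or both are silent, then $0\le e\le\beta\Delta+1$.

Otherwise $u\ge\theta>u'$. Subtractive reset gives $-\theta\le e\le\beta\Delta+1-\theta$. Hard reset gives $e=-\lfloor\beta u'\rfloor$, where $\theta-\Delta\le u'<\theta$. In all cases the image has diameter

$$\Delta'\le\max(\beta\Delta+1,\theta).\tag{4}$$

(a) Recall that $\beta\theta+1\le\theta$. If $\Delta\le\theta$, then (4) gives $\Delta'\le\theta$. Moreover, $e\le0$ whenever $u\ge\theta>u'$, under either reset. So $F_I$ is nondecreasing on the silent states and on the firing states, and the firing states land weakly below the silent ones. The map is cyclic.

(b) By (4), the positive part of $\Delta-\theta$ shrinks by a factor $\beta$ at each step. It is an integer, so it vanishes after $O(\log B)$ steps. Let $A$ be the image at that time, and run $\Lambda'=\lceil\log_{1/\beta}\theta\rceil$ more steps.

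By (a), each prefix of these steps is cyclic on $A$. The states of $A$ that lead to a spike at a given step therefore form an arc of the cycle $A$. The $\Lambda'$ arcs divide $A$ into at most $2\Lambda'$ classes with a common sequence of resets. Each class ends with diameter at most

$$\beta^{\Lambda'}\theta+\frac1{1-\beta}=O(1),$$

so it contributes $O(1)$ integers. ∎

**Theorem 11 (Parallel Simulation).** *Consider $T$ steps of a neuron with $|I_t|\le B$ and $\theta\le B$. Its spike train is computed from the currents by each of the following:*

*(a) a constant-depth circuit of size $(BT)^{O(1)}$ with majority gates and one layer of formula gates of size $(T\theta)^{O(1)}$;*

*(b) a circuit of fan-in two and depth $O(\log T+\log B)$;*

*(c) a majority circuit of size $(BT)^{O(1)}$ and depth $O(\log\theta)$.*

*Proof.* Divide time into blocks of the length $\Lambda$ from Lemma 10, padding with zero currents.

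**Step 1 (Inside a block).** Let $q$ be the denominator of $\beta$. Each rounding error $\beta u-\lfloor\beta u\rfloor$ takes one of $q$ values. For every start state in $\mathcal U$, enumerate all $(2q)^\Lambda=B^{O(1)}$ sequences of resets and rounding errors.

Under a fixed guess, each potential is a fixed rational affine function of the currents, with coefficients of $O(\log B)$ bits. Compute these potentials and check (1) or (2) at all steps in parallel. Some guess passes, and any guess that passes gives the true trajectory. All block trajectories are thus computed by a constant-depth majority circuit of polynomial size.

**Step 2 (Between blocks).** Let $f_j$ be the map of block $j$, and let $S_j=f_j(\mathcal U)$. By Lemma 10, $|S_j|\le w=O(\log\theta)$, and $f_j$ is cyclic on $S_{j-1}$. Form the cyclic maps $\pi_{S_j}f_j\,\iota_{S_{j-1}}$ of $[w]$ for $j\ge2$.

By Theorem 9, each prefix product of these maps has depth $O(\log T+\log\theta)$, and hence formula size $(T\theta)^{O(1)}$. Applying the prefix products to $\pi_{S_1}f_1(0)$ gives the true state at every block boundary. A lookup in the tables of Step 1 gives all spikes.

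This proves (a), and (b) follows from Fact 1. Using the second claim of Theorem 9 in Step 2 proves (c). ∎

In Lemma 3, each current depends on at most two input bits. Together with Theorem 11, this shows that deciding whether a single log-precision LIF neuron fires at a given time is $\mathsf{NC}^1$-complete under nonuniform $\mathsf{AC}^0$ reductions.

## VII. Circuit Complexity Characterization

**Theorem 12 (Exact Power of Spiking Transformers).** *Fix a rational $\beta\in(0,1)$ and either reset rule.*

*(a) With either form of attention, log-precision spiking transformers decide exactly the languages in $\mathsf{NC}^1$.*

*(b) Let $2\le\sigma(n)\le n^{O(1)}$. With time-averaged attention, log-precision spiking transformers with $T,\theta\le\sigma^{O(1)}$ decide exactly $\mathsf{TC}^0[\sigma]$.*

*Proof.* **Step 1 (Upper bounds).** Evaluate the network one layer at a time, handling all timesteps together. The currents of a layer are polynomially bounded, and Fact 1 computes them in $\mathsf{TC}^0$ from the earlier spike trains. Theorem 11(a) then computes its spikes. There are constantly many layers, and the readout is in $\mathsf{TC}^0$. The language thus lies in $\mathsf{TC}^0[\sigma]$ whenever $T,\theta\le\sigma^{O(1)}$. Taking $\sigma=n$ gives $\mathsf{NC}^1$.

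**Step 2 (Lower bound in (a)).** Apply Theorem 5 to formulas of depth $O(\log n)$.

**Step 3 (Lower bound in (b)).** Gather the input as in Theorem 5. Then simulate the circuit level by level, keeping every gate value as a static bit in every token. Majorities and negations take one dense layer.

For formula gates, first reduce the depth to $O(\log\sigma)$ by Fact 2. Apply Steps 2 and 3 of Theorem 5 to all gates of the level in parallel, with common $T,\theta\le\sigma^{O(1)}$. A gate with $\ell$ leaves and value $b$ yields $\ell+1+b$ spikes.

Use these evaluators as the value neurons of a time-averaged attention layer whose query and key always fire. The corresponding entry of $\mathbf M_t$ is $n(\ell+1+b)/T$. Output weight $2\theta T$ and bias $-2\theta n(\ell+1)$ give the constant current $2\theta nb$, which is a static bit of value $b$. Earlier static bits pass through the same layer with zero bias. Each circuit level thus costs $O(1)$ layers of polynomial width. ∎

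**Corollary 13 (Capabilities and Limitations).**

*(a) Log-precision spiking transformers recognize every regular language, including the word problem of the group $S_5$.*

*(b) If all log-precision spiking transformers with $O(n^3)$ total spikes decide languages in $\mathsf{TC}^0$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

*(c) No log-precision spiking transformer decides graph reachability unless $\mathsf{L}\subseteq\mathsf{NC}^1$, or circuit evaluation unless $\mathsf{P}\subseteq\mathsf{NC}^1$.*

*Proof.* Regular languages lie in $\mathsf{NC}^1$, and the two problems in (c) are hard for $\mathsf L$ and $\mathsf P$ respectively [17]. So (a) and (c) follow from Theorem 12. The networks of Corollary 6 emit $O(n^2\log^4n)$ spikes, which gives (b). ∎

The $\mathsf{TC}^0$ bound stated in [1] therefore needs a restriction beyond a polynomial spike count, unless $\mathsf{TC}^0=\mathsf{NC}^1$. Theorem 12(a) gives this conclusion for the time-averaged attention used there. The next section supplies two sufficient restrictions.

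## VIII. Design Rules for Practitioners

**Theorem 14 (Timestep Elimination).** *Every log-precision spiking transformer can be replaced by one that decides the same language with $T=1$, polynomial width and weights, and*

$$O\Big(\min\Big\{\log\theta,\ 1+\frac{\log T}{\log\log n}\Big\}\Big)$$

*layers. In particular, the families with $T\le(\log n)^{O(1)}$ decide exactly $\mathsf{TC}^0$, and so do the families with $\theta=O(1)$.*

*Proof.* After gathering the input, a network with one timestep simulates a majority circuit with one dense layer per level. It therefore suffices to give majority circuits of polynomial size and the stated depth. Theorem 11(c) gives depth $O(\log\theta)$.

For the other bound, consider Step 2 of Theorem 11, where $w=O(\log n)$. A product of $k=\lfloor\log n/\log\log n\rfloor$ maps of $[w]$ can be computed in constant depth by checking all $w^{k+1}=n^{O(1)}$ trajectories. A $k$-ary tree of such products has $O(1+\log T/\log\log n)$ levels. ∎

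These results give three asymptotic rules.

1. **Few timesteps.** Four timesteps, or polylogarithmically many, can save at most a constant factor in depth and a polynomial factor in width over one timestep.
2. **Tasks beyond $\mathsf{TC}^0$.** Timesteps and membrane resolution must both grow. A balanced formula with $\ell$ leaves is evaluated with $O(\ell\log\ell)$ timesteps and $O(\log\ell)$ bits.
3. **Tasks beyond $\mathsf{NC}^1$.** No polynomial number of timesteps is enough. One must add growing depth, feedback connections or more than logarithmic precision.

## IX. Discussion

The lower and upper bounds rest on the same property of reset. It lets a neuron remember when it last fired, and logarithmic precision distinguishes logarithmically many such times. That many ordered states suffice to evaluate a balanced formula. After a short transient, reset also preserves the cyclic order of the states, and this makes the computation parallel.

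The upper bound uses only that each layer's currents are polynomially bounded $\mathsf{TC}^0$ functions of the input and of earlier spike trains. It therefore also covers multiple heads, residual connections, convolutions and time-varying inputs.

**Limitations.** The characterizations are unconditional, but a strict separation from conventional transformers requires $\mathsf{TC}^0\ne\mathsf{NC}^1$. The results are nonuniform and asymptotic. They concern representation rather than training, and Theorem 11 is a depth bound rather than a practical implementation. Feedback between neurons, such as the lateral inhibition circuit of [1], is excluded, as is $\beta=1$. For general $\beta$, the upper bound relies on fixed-point rounding. For stepwise attention at intermediate $\sigma$, we prove the upper bound of Theorem 12(b) and the simulation of single formulas, but not equality.

## X. Conclusion

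Log-precision spiking transformers decide exactly $\mathsf{TC}^0$ with polylogarithmically many timesteps and exactly $\mathsf{NC}^1$ with polynomially many. The difference comes from the reset of individual neurons. One neuron can evaluate a Boolean formula, and every neuron can be simulated exactly in logarithmic depth.
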